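# Minimax Rates for Realizable Distantly Supervised NER with a Random Dictionary, for All Name Frequencies and Coverages

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a corpus can be tagged from an incomplete entity dictionary. Existing guarantees based on positive and unlabeled (PU) learning treat the matched tokens as independent draws from the entity distribution, although a dictionary labels all occurrences of a name or none. We study a model in which names are covered independently, each with its own unknown probability, matched labels are correct, and the true tagging belongs to a known class. For every profile of name frequencies and coverage probabilities, we determine the minimax token error, up to universal constants, in the worst case over classes of given dimensions. It is the sum of the values of two linear programs, one for typing entities and one for detecting them, with no separate dependence on the number of types. A two-step learner, which need not be efficient, attains it without class priors or coverage estimates. We also obtain the rate for linear classifiers with worst-case features. Under Zipf's law with $N$ names and fixed dimensions, a uniformly sampled dictionary covering 90% of the text has minimax error $\Theta(1/\log N)$, while a frequency-weighted one covering about 10% has polynomially small error.

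## 1 Introduction

Distantly supervised named entity recognition (DS-NER) replaces human annotation by matching text against a dictionary. The matches are mostly correct, but many entities remain unmatched and look like ordinary words.

PU learning is a natural response. Peng et al. (2019) train one binary PU classifier per entity type. Zhou, Li and Li (2022) observe that such classifiers can get worse as the dictionary grows, because the unmatched text is depleted of entities. Their Conf-MPU method first scores each token for being an entity and then trains a multi-class tagger. Zhang et al. (2025) propose a further constrained risk estimator.

This work leaves open how much error a given kind of dictionary forces on any tagger. The bounds in all three papers assume that matched tokens are independent samples from the entity classes, which Peng et al. note is hard to satisfy. Ten thousand matches of "aspirin" then count as ten thousand samples, although they come from one entry. The bounds do not describe which names are likely to be missing, and they have no matching lower bounds.

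We therefore let the corpus be arbitrary and make the dictionary random. Assuming independently covered names, correct matches and a realizable tagging, we prove the following.

- **A rate for every profile.** For arbitrary name frequencies and arbitrary coverage probabilities in $[0,1]$, the minimax error over classes of given dimensions is within universal constants of an explicit quantity $\Psi_D+\Phi_d$ (Theorem 1). No logarithmic gap remains.
- **One learner for all profiles.** It assigns types first and detects entities second, which reverses the order of Conf-MPU. It is never told the coverage.
- **The effect of coverage.** We derive closed forms in several regimes. They show that the fraction of text covered can rank two dictionaries in the wrong order. They also show that the relative cost of having no negative labels can grow without bound as coverage approaches one.

## 2 Preliminaries

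We write $\asymp$ and $\lesssim$ for relations that hold up to universal constants. For a vector $z$ and a set $P$, put $z(P)=\sum_{w\in P}z_w$.

### 2.1 Distant Labels from a Random Dictionary

A *corpus* is a finite set $X$ of tokens with positive weights $\mu$ summing to one. Each token has a *name*, its surface form, in a set $W$. The tokens named $w$ have total weight $p_w>0$. Labels lie in $\{0,1,\dots,k\}$, where $0$ means non-entity. The true tagging $y$ belongs to a known class $\mathcal H\subseteq\{0,\dots,k\}^X$. Labels may depend on context.

A random set $S\subseteq W$ contains each name $w$ independently with probability $c_w\in[0,1]$. The *distant label* of $x$ is $y(x)$ if the name of $x$ is in $S$, and $0$ otherwise. When every name has a single true label, this is string matching against the entity names in $S$. All our lower bounds use instances of that kind.

The learner sees the corpus, $\mathcal H$ and the distant labels. It does not see $S$, so an uncovered entity looks like a non-entity. It outputs a tagging $\hat y$, whose risk is
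$$R(\hat y)=\mathbb E\,\mu\{x:\hat y(x)\ne y(x)\}.$$
The setting is transductive: the text to be tagged is part of the corpus. Nothing is assumed about how the tokens were generated.

### 2.2 Two Dimensions

A *pseudo-cube* on $J\subseteq X$ is a nonempty set of label vectors on $J$ in which every vector has, for every $x\in J$, a neighbor differing from it exactly at $x$. The *DS dimension* of $\mathcal H$ is the largest $|J|$ for which $\mathcal H|_J$ contains a pseudo-cube (Daniely and Shalev-Shwartz, 2014).

The *detection dimension* is the largest $|J|$ for which $\mathcal H|_J\supseteq\prod_{x\in J}\{0,g(x)\}$ for some $g:J\to\{1,\dots,k\}$. This is the Natarajan dimension with one witness fixed at $0$, and it is at most the DS dimension. For $k=1$, both equal the VC dimension.

Fix the corpus, $k$, $c$ and integers $1\le d\le D$. The minimax risk is
$$R^*=\sup_{\mathcal H}\ \inf_{\text{learner}}\ \sup_{y\in\mathcal H}R(\hat y),$$
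where $\mathcal H$ has DS dimension at most $D$ and detection dimension at most $d$. The learner here may be randomized and may know $c$.

### 2.3 Leave-One-Out Prediction

We use the following result. It combines Theorem 1 of Pabbaraju (2026) with the one-inclusion orientation bound recalled in that paper. The binary case is due to Haussler et al. (1994).

**Fact.** *For a finite set of label vectors of DS dimension at most $D$, there is a rule that predicts each coordinate from all the others and errs on at most $D$ coordinates of each vector in the set.*

Vectors below may contain an undefined value $*$, called a star.

**Lemma 1.** *Let $\mathcal U$ be a finite set of vectors whose star-free restrictions to any set of coordinates have DS dimension at most $D$. There is a prediction rule with the following property. Fix $u\in\mathcal U$, and let $J$ contain each non-star coordinate $i$ independently with probability $\theta_i$. Let $\eta_i$ be the probability of mispredicting $u_i$ from $u|_{J\setminus\{i\}}$. Then $\sum_{i:u_i\ne*}\theta_i\eta_i\le D$. The rule does not depend on $\theta$.*

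**Proof.** To predict at $i$ from $J$, apply the Fact to the star-free restrictions to $J\cup\{i\}$. If none fits the observations, output any non-star value. By independence, $\theta_i\eta_i$ is the probability that $i\in J$ and the rule for $J$ errs at $i$. At most $D$ of these events occur together. ∎

## 3 Methodology

### 3.1 Type-then-Detect Learning

First suppose that each name has one token, so that $X=W$ and $\mu=p$.

**Step 1 (typing).** Replace $0$ by $*$ in $\mathcal H$. Using the matched names and the rule of Lemma 1, predict a type $g(w)\in\{1,\dots,k\}$ for every unmatched name. On matched names, let $g$ be the distant label.

**Step 2 (detection).** Among all $h\in\mathcal H$ that agree with every nonzero distant label, output a minimizer $\hat y$ of
$$p\{w:h(w)\ne0\}+10\,p\{w:h(w)\notin\{0,g(w)\}\}.\tag{1}$$

The first term is the criterion of Liu et al. (2002). The second charges for departing from the predicted types, which makes the remaining problem nearly binary.

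For a general corpus, tag a token $x$ as follows. Let $x$ represent its own name, and draw an independent representative of every other name from $\mu$ conditioned on that name. Run both steps on the representatives, with weights $p$, and report the label given to $x$.

Keeping the types in the first step matters. Give each nonempty $A\subseteq X$ its own type, and let $h_A$ take that type on $A$ and $0$ elsewhere. Together with the zero tagging, this standard class (Daniely and Shalev-Shwartz, 2014) has DS dimension one. After its types are erased, it shatters the whole corpus.

### 3.2 Insights into the Two Sources of Error

Define
$$q_w=1-c_w,\qquad a_w=\ln\frac1{q_w}\in[0,\infty],\qquad L_P=\ln\Big(e+\frac1d\sum_{w\in P}c_wq_w\Big)\quad(P\subseteq W).$$
The *typing program* is
$$\Psi_D=\max\Big\{\sum_wp_wq_w\eta_w:\ 0\le\eta_w\le1,\ \ \sum_wc_w\eta_w\le D\Big\}.\tag{2}$$
The *detection program* is
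$$\Phi_d=\max\Big\{\sum_wp_wz_w:\ 0\le z_w\le q_w,\ \ \sum_{w\in P}z_w\min\Big(1,\frac{a_w}{L_P}\Big)\le d\ \text{ for all }P\subseteq W\Big\}.\tag{3}$$

In (2), $\eta_w$ plays the role of the probability of mistyping $w$ when it is uncovered. The constraint is Lemma 1.

In (3), $z_w$ plays the role of the probability of overlooking $w$. Absence from the dictionary gives $a_w$ nats of evidence that $w$ is not an entity. Within $P$, each dimension of the class can account by chance for about $L_P$ nats, or for a single name however strong its evidence. The logarithm involves the variance of the number of covered names, which is small at both very low and very high coverage.

Two comparisons will be useful:
$$\Psi_d\le2\Phi_d,\qquad \Phi_{rd}\le r\Phi_d\quad(r\ge1).\tag{4}$$
For the first, take $z_w=q_w\eta_w/2$ and use $\min(1,a_w)\le2c_w$. For the second, divide $z$ by $r$ and note that $L_P$ decreases with $d$.

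### 3.3 Minimax Error Bound

**Theorem 1.** *In the model of Section 2.1, fix any corpus, any $c\in[0,1]^W$ and integers $1\le d\le D$.*

*(a) For every $k$, every class of DS dimension at most $D$ and detection dimension at most $d$, and every $y$ in the class, type-then-detect satisfies*
$$R(\hat y)\le200\,\Psi_D+902\,\Phi_d.$$

*(b) There is a class with labels $\{0,1\}$ and VC dimension at most $d$ on which every learner has risk at least $\Phi_d/700$ for some $y$.*

*(c) There is a class with labels $\{1,2\}$ and DS dimension at most $D$ on which every learner has risk at least $\Psi_D/36$ for some $y$.*

*The lower bounds hold even if the learner knows $c$. Consequently, for every $k\ge2$,*
$$\frac{\Psi_D+\Phi_d}{736}\ \le\ R^*\ \le\ 902\,(\Psi_D+\Phi_d).$$
*If $D=d$, then $R^*\asymp\Phi_d$ for every $k\ge1$.*

Appendix A proves (a)–(c), and the two consequences follow from these and (4). In particular, knowing all the coverage probabilities improves the minimax risk by at most a constant factor.

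## 4 DS-NER with Linear Classifiers

A common tagger applies a linear layer to fixed features $\phi(x)\in\mathbb R^m$ and predicts $\arg\max_{0\le i\le k}\langle\beta_i,\phi(x)\rangle$. We break ties toward the smaller label. Such taggers already contain the hard instances of Theorem 1(b).

**Corollary 1.** *Let $m\ge6$ and $k\ge1$, and fix any corpus and any $c$. For every feature map under which $y$ is linear, type-then-detect has risk $O(\Phi_{km})$. For some feature map, every learner has risk $\Omega(\Phi_{km})$ on some linear $y$.*

The proof is in Appendix B. The lower bound applies to every method that uses only the corpus, these features and the distant labels, including methods with self-training.

## 5 Impact of Dictionary Coverage

In this section $k\ge2$ and $N=|W|\ge2$. Appendix C evaluates the programs in three cases.

**Corollary 2.**

*(i) Uniform coverage. Let $c_w=c\in(0,1)$, $q=1-c$ and $n_0=d/(cq)$. Sort $p_1\ge\dots\ge p_N$, and put $p(x)=p_{\lceil x\rceil}$ on $(0,N]$ and $p(x)=0$ afterward. Then*
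$$\Psi_D=q\int_0^{D/c}p(x)\,dx,\qquad \Phi_d\asymp q\int_0^{n_0}p(x)\,dx+\frac d{\ln(1/q)}\int_{n_0}^\infty\frac{p(x)}x\,dx.$$

*(ii) Biased coverage. Let $0<c_w\le1/2$. Sort the names by decreasing $p_w/c_w$, and put $C_i=c_1+\dots+c_i$. Then*
$$\Phi_d\asymp\sum_ip_i\min(1,d/C_i).$$

*(iii) Frequency-weighted coverage. Let $c_w=\min(1,Mp_w)$ with $M>0$, so that at most $M$ names are covered on average. For every $p$,*
$$\Psi_D+\Phi_d\le\frac{D+d\ln(e+M/d)}M.$$

For the consequences below, take $D=d$.

**More text does not remove the error.** The rate depends on the corpus only through $p$. Under Zipf's law $p_i\propto1/i$, the second term in (i) is $O(q/\ln N)$, so
$$R^*\asymp q\,\min\Big\{1,\ \frac{\ln\big(d/(cq)\big)}{\ln N}\Big\}.\tag{5}$$
Plain dictionary matching has risk at most $q$. In the worst case, learning thus gains at most a logarithmic factor over that bound. It gains only a constant when $cqN\le d$, which happens at both ends of the coverage range.

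**Covered text can misrank dictionaries.** Keep Zipf's law, fix $d$ and let $N\to\infty$. Uniform coverage $c=0.9$ covers 90% of the token weight in expectation, and (5) gives $R^*=\Theta(1/\ln N)$. Case (iii) with $M=N^{0.1}$ covers weight $\sum_ip_i\min(1,Mp_i)\to0.1$, yet $R^*=O(N^{-0.1}\ln N)$.

**Depletion has an unavoidable cost.** Suppose the learner were also told $S$, so that covered non-entities became negative examples. The minimax risk would then be $\asymp\Psi_d$. The upper bound is Lemma 1 without stars, applied to representatives. The lower bound is Theorem 1(c), whose instances already reveal $S$. For uniform $p$, uniform $c$ and $N\ge n_0$, case (i) gives
$$\frac{\Phi_d}{\Psi_d}\asymp\frac1q\Big(1+\frac{c\,\ln(N/n_0)}{\ln(1/q)}\Big).$$
In this regime, the lack of negative labels costs a factor of order at least $1/(1-c)$.

**Higher coverage need not hurt.** A learner that knows the coverage can discard entries at random, so $R^*$ is nonincreasing in each $c_w$. By Theorem 1, raising the coverage can increase the guarantee of type-then-detect by at most a universal factor.

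## 6 Related Work

**DS-NER.** The question and the two-step viewpoint come from Zhou et al. (2022). Their bound, like those of Peng et al. (2019) and Zhang et al. (2025), permits misspecified classes but assumes independent, unbiased labeled tokens. Mayhew et al. (2019) remove all occurrences of randomly selected surface forms in their experiments. Our model is a version of that procedure with name-dependent probabilities.

**PU Learning.** Liu et al. (2002) analyze the realizable binary problem. Coudray et al. (2023) allow label noise and instance-dependent propensities that are known on labeled points. Mansouri and Ben-David (2025) treat biased positives without class priors. The fast rates in these two papers concern independent samples and binary labels, depend on a single worst-case propensity or weight ratio, and match their lower bounds up to logarithms. Theorem 1 handles labels that go missing together and any number of types, and it is tight for each full profile.

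**Techniques.** Narrowing the labels with a DS learner before using a Natarajan-type dimension follows Brukhim et al. (2022) and Cohen et al. (2025). Prediction with stars is from Alon et al. (2021). Kupavskii and Zhivotovskiy (2020) and Alon et al. (2026) derive covering bounds from learning rules. The latter show that covers of partial classes can need a squared logarithm in the exponent. Lemma 2 avoids it by charging for stars. Lemma 3 adapts the ghost-sample argument for $\varepsilon$-nets (Haussler and Welzl, 1987). The lower bound uses the best-fit rule of interval scheduling (Carlisle and Lloyd, 1995) and a second-moment calculation of the kind used for multiplicative cascades (Kahane and Peyrière, 1976).

## 7 Conclusion

For a realizable tagging and a correct dictionary with independently covered names, two linear programs give the minimax token error up to constants. One learner attains this rate for every frequency and coverage profile. The result is a worst case over classes or features, so a particular tagger may do better. Incorrect entries, misspecified classes, span-level scores and efficient algorithms are not addressed.

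# Appendix

## A Proof of Theorem 1

### A.1 The Upper Bound

The risk on a general corpus is the average, over independently drawn representatives, of the risk on the corpus of representatives. Restriction increases neither dimension. We may therefore assume $X=W$.

We will show that the false-negative probabilities, after a deduction for typing errors, are feasible in (3) up to a constant factor. For $u\in\{0,1,*\}^n$, let $Z(u)$ be its set of zeros and $T(u)$ its set of stars.

**Lemma 2.** *Let $\mathcal U\subseteq\{0,1,*\}^n$ contain the all-ones vector, and suppose that its star-free restrictions to any set of coordinates have VC dimension at most $d$. For a uniformly random subset $Q\subseteq[n]$,*
$$\mathbb E\max_{u\in\mathcal U:\ Z(u)\cap Q=\emptyset}\big(|Z(u)|-9|T(u)|\big)\le22d+15d\ln(1+n/d).$$

*Proof of Lemma 2.* Put $K=e(1+n/d)$. Generate a random set $F\subseteq[n]$, independently of $Q$, as follows.

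1. Choose $j$ uniformly from $\{1,\dots,\lfloor n/d\rfloor+1\}$.
2. Put each coordinate in $J$ independently with probability $1/j$.
3. Choose $v$ uniformly among the members of $\mathcal U|_J$ with at most $4d$ stars.
4. Extend the non-star part of $v$ to $[n]$ by the rule of Lemma 1. Let $F$ be the zero set of this extension.

Choosing the star positions and applying Sauer's lemma to the other positions shows that step 3 has at most $\binom n{\le4d}\binom n{\le d}\le K^{5d}$ options.

Fix $u\in\mathcal U$ and write $s=|T(u)|$. With probability at least $(1+n/d)^{-1}$, we have $j=\lfloor s/d\rfloor+1$. For this $j$, the set $J$ contains at most $d$ stars of $u$ in expectation. By Lemma 1, extending $u|_J$ makes at most $jd\le s+d$ expected errors on the non-star coordinates of $u$. By Markov's inequality, with probability at least $1/2$ these two counts are at most $4d$ and $4(s+d)$. On that event, $v=u|_J$ with probability at least $K^{-5d}$. The stars of $u$ add at most $s$ disagreements, so
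$$\Pr\big(|F\triangle Z(u)|\le5s+4d\big)\ge K^{-6d}.\tag{6}$$

Let $\Gamma(Q)=\mathbb E_F\big[(3/2)^{|F\setminus Q|}(1/2)^{|F\cap Q|}\big]$, so that $\mathbb E\,\Gamma(Q)=1$. If $Z(u)\cap Q=\emptyset$, the bracket is at least $(3/2)^{|Z(u)|}2^{-|F\triangle Z(u)|}$. Hence (6) gives
$$|Z(u)|\ln\tfrac32\le(5s+4d)\ln2+6d\ln K+\ln\Gamma(Q).$$
Since $\ln2/\ln\frac32<1.71$ and $1/\ln\frac32<2.47$, we obtain
$$|Z(u)|-9s\le22d+15d\ln(1+n/d)+\frac{\ln\Gamma(Q)}{\ln(3/2)}.$$
The right side does not depend on $u$, and $\mathbb E\ln\Gamma(Q)\le0$ by Jensen's inequality. ∎

Let $E=\{w:y(w)\ne0\}$.

**Lemma 3.** *Fix $P\subseteq E$ with $q_w>0$ on $P$. Put $L=L_P$ and $b_w=\min(a_w,L)$. For $h\in\mathcal H$, let*
$$Z_h=\{w\in P:h(w)=0\},\qquad T_h=\{w\in P:h(w)\notin\{0,y(w)\}\}.$$
*Then*
$$\mathbb E\max_{h\in\mathcal H:\ (Z_h\cup T_h)\cap S=\emptyset}\big(b(Z_h)-9\,b(T_h)\big)\le82\,dL.$$

*Proof of Lemma 3.* Generate $S\cap P$ in two stages. Put each $w\in P$ in a pool $U$ independently with probability $e^{b_w-a_w}$. For $w\in U$, draw independent counts $\xi_w\sim\mathrm{Poisson}(b_w)$. Declare $w\notin S$ exactly when $w\in U$ and $\xi_w=0$. This has probability $q_w$, as required.

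For every $h$ in the maximum, $Z_h\cup T_h\subseteq\{w\in U:\xi_w=0\}$. Given $U$, let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $b$ by $\xi'$ inside the maximum cannot decrease its expectation.

Make $\xi_w+\xi'_w$ copies of each $w\in U$, and let $n$ be the total number of copies. Mark a uniformly chosen set of $\xi_w$ copies of each $w$. Given $U$ and the sums $\xi_w+\xi'_w$, the marked set $Q$ is a uniformly random subset of the copies.

Each $h\in\mathcal H$ defines a vector $u$ on the copies. Its value on a copy of $w$ is $0$ if $h(w)=0$, is $1$ if $h(w)=y(w)$, and is $*$ otherwise. The truth gives the all-ones vector. A shattered set contains at most one copy of each name, so it has size at most $d$ by the definition of the detection dimension. For $h$ in the maximum,
$$Z(u)\cap Q=\emptyset,\qquad |Z(u)|=\xi'(Z_h),\qquad |T(u)|=\xi'(T_h).$$
Lemma 2 and concavity bound the expectation by $22d+15d\ln(1+\mathbb En/d)$.

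Finally, $c_w\ge1-e^{-b_w}\ge b_we^{-b_w}$. Therefore
$$\mathbb En=2\sum_{w\in P}b_we^{b_w}q_w\le2e^{2L}\sum_{w\in P}c_wq_w\le2de^{3L}.$$
Since $L\ge1$, we have $\ln(1+2e^{3L})\le4L$, and the bound is at most $82dL$. ∎

*Proof of part (a).* Set $z_w=0$ outside $E$. For $w\in E$, set
$$z_w=\tfrac1{82}\Big(\Pr[\hat y(w)=0]-9\Pr\big[\hat y(w)\notin\{0,y(w)\}\big]\Big)_+.$$
The output agrees with $y$ on $S\cap E$, so $z_w\le q_w$. If $z$ is positive throughout $P$, Lemma 3 applied to $h=\hat y$ gives the constraint for $P$ in (3). Adding names with $z_w=0$ only increases $L_P$, which preserves the constraint. Thus $z$ is feasible.

Define the false-negative, false-positive and mistyped weights by
$$\mathrm{FN}=p\{y\ne0,\ \hat y=0\},\qquad \mathrm{FP}=p\{y=0,\ \hat y\ne0\},\qquad \mathrm{MT}=p\{y\ne0,\ \hat y\notin\{0,y\}\}.$$
Feasibility of $z$ yields
$$\mathbb E\,\mathrm{FN}\le9\,\mathbb E\,\mathrm{MT}+82\,\Phi_d.\tag{7}$$

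Let $\mathrm{TE}=p\{y\notin\{0,g\}\}$ be the error of Step 1. By Lemma 1, $\mathbb E\,\mathrm{TE}=\sum_{w\in E}p_wq_w\eta_w$ with $\sum_{w\in E}c_w\eta_w\le D$. Hence $\mathbb E\,\mathrm{TE}\le\Psi_D$.

The truth is a candidate in (1). Moreover,
$$p\{\hat y\ne0\}-p\{y\ne0\}=\mathrm{FP}-\mathrm{FN},\qquad p\{\hat y\notin\{0,g\}\}\ge\mathrm{MT}-\mathrm{TE}.$$
Comparing the values of (1) at $\hat y$ and $y$ gives
$$\mathrm{FP}+10\,\mathrm{MT}\le\mathrm{FN}+20\,\mathrm{TE}.$$
With (7), this implies $\mathbb E(\mathrm{FP}+\mathrm{MT})\le82\Phi_d+20\Psi_D$. Using (7) once more,
$$R(\hat y)\le82\Phi_d+10\,\mathbb E(\mathrm{FP}+\mathrm{MT})\le902\,\Phi_d+200\,\Psi_D.\qquad∎$$

### A.2 The Detection Lower Bound

We turn an optimal solution $z$ of (3) into a hard class. Each selected name receives an interval, and it is a non-entity when its interval contains a hidden point.

Consider only names with $z_w>0$. Let $\zeta_w$ be the power of two in $(z_w/256,\,z_w/128]$, and define
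$$t_w=\ln\frac{q_w}{32\zeta_w}\ge\ln4>1,\qquad f_w=t_w+a_w=\ln\frac1{32\zeta_w}.$$

**Lemma 4.** *For every $\tau\ge1$,*
$$\sum_{w:\,t_w\le\tau}\zeta_w\min(a_w,\tau)\le\frac{d\tau}{64}.$$

*Proof of Lemma 4.* Let $P=\{w:t_w\le\tau\}$ and $L=L_P$. On $P$ we have $q_w\le z_we^\tau/4$ and $c_w\le\min(a_w,L)$. The constraint for $P$ thus gives $\sum_{w\in P}c_wq_w\le dLe^\tau/4$, that is,
$$e^L\le e+Le^\tau/4.$$
If $L>2\tau$, then $Le^\tau\le e^{L/2}e^{L/2}$. This forces $e^L\le4e/3$, contradicting $L>2$. Hence $L\le2\tau$, and $\min(a_w,\tau)\le2\tau\min(1,a_w/L)$. The constraint for $P$ and $\zeta_w\le z_w/128$ finish the proof. ∎

Call $w$ *short* if $a_w\le t_w$, and *long* otherwise. Let $W'$ be the group with the larger value of $\sum p_w\zeta_w$. Then
$$\sum_{w\in W'}p_w\zeta_w\ge\Phi_d/512.\tag{8}$$
Order $W'$ by nondecreasing $f_w$, which is nonincreasing $\zeta_w$. Write $v\prec w$ when $v$ comes before $w$.

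**Lemma 5.** *There are half-open dyadic intervals $I_w\subseteq[0,d)$ of length $\zeta_w$, for $w\in W'$, such that*
$$A_w:=\sum_{v\prec w:\ I_v\supseteq I_w}a_v\le t_w/2.$$

*Proof of Lemma 5.* Place the intervals in order. When $w$ is placed, each dyadic cell of length $\zeta_w$ is contained in, or disjoint from, each earlier interval.

*Short names.* Every $v\prec w$ has $a_v\le t_v\le f_v\le f_w\le2t_w$. Lemma 4 with $\tau=2t_w$ gives $\sum_{v\prec w}\zeta_va_v\le dt_w/32$. The average of $A_w$ over the possible cells is therefore at most $t_w/32$, so a suitable cell exists.

*Long names.* Regard $w$ as a job with time window $(t_w/2,f_w]$. For $\theta\in[0,d)$, let $F(\theta)$ be the largest $f_v$ among placed names with $\theta\in I_v$, or $0$ if there is none. Among cells with $F\le t_w/2$, place $w$ in one with the largest $F$.

If this is possible, the earlier jobs on the chosen cell have disjoint windows inside $(0,t_w/2]$. The window of each such $v$ has length at least $a_v$, so $A_w\le t_w/2$.

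Suppose it is impossible for some $w$, and take the first such $w$. Then $\tau:=\min_\theta F(\theta)>t_w/2>1/2$. Let $\theta^*$ attain this minimum. For any $\theta$, let $v$ be the first placed name with $\theta\in I_v$ and $f_v\ge\tau$.

We claim that $t_v<2\tau$. Otherwise $f_v>\tau$, so every placed name whose interval contains $\theta^*$ precedes $v$. When $v$ was placed, we therefore had
$$F(\theta)<\tau=F(\theta^*)\le t_v/2.$$
The rule would have preferred the cell of $\theta^*$ to that of $\theta$, a contradiction.

Thus the intervals of long names with $t_v<2\tau$ and $f_v\ge\tau$ cover $[0,d)$. Each such name has $a_v\ge f_v/2\ge\tau/2$. Lemma 4 at $2\tau$ now gives $d\tau/2\le d\tau/32$, which is false. ∎

*Proof of part (b).* Choose points $\theta_j\in[j-1,j)$ for $j=1,\dots,d$. Label all tokens of $w\in W'$ by $0$ if $I_w$ contains one of these points. Label every other token by $1$. Let $\mathcal H$ consist of all such taggings.

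Two dyadic intervals are nested or disjoint. So two tokens whose intervals lie in the same unit interval cannot be shattered, and the VC dimension is at most $d$.

Draw the $\theta_j$ independently and uniformly. Labels and observations belonging to different unit intervals are independent. To compute the Bayes error at a name, we may therefore restrict attention to its unit interval, with hidden point $\theta$.

The observation is the set $U$ of unmatched names belonging to that unit interval. Under a reference law $\mathbb P_0$, let $U$ contain each such name $v$ independently with probability $q_v$. Given $\theta$, the observation has density
$$\ell_\theta(U)=\prod_{v:\ \theta\in I_v}\frac{\mathbf 1[v\in U]}{q_v}$$
with respect to $\mathbb P_0$. Put $\Lambda=\int\ell_\theta\,d\theta$ and $\Lambda_w=\int_{I_w}\ell_\theta\,d\theta$. Then $\mathbb E_0\Lambda=1$ and $\mathbb E_0\Lambda_w=\zeta_w$. The Bayes error at each token of $w$ is $\mathbb E_0\min(\Lambda_w,\Lambda-\Lambda_w)$.

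The intervals containing two given points form a chain. Telescoping along it gives
$$\mathbb E_0[\ell_\theta\ell_{\theta'}]=\prod_{v:\ \theta,\theta'\in I_v}e^{a_v}=1+\sum_{v:\ \theta,\theta'\in I_v}e^{A_v}(e^{a_v}-1).\tag{9}$$
Let $\kappa_v=e^{-A_v}(1-e^{-a_v})$. Since $\zeta_v=e^{-t_v-a_v}/32$ and $t_v\ge2A_v$,
$$\zeta_v^2e^{A_v}(e^{a_v}-1)\le\zeta_v\kappa_v/32.$$
A second telescoping sum gives $\sum_{v:\theta\in I_v}\kappa_v\le1$ for every $\theta$. Integrating, $\sum_{v:I_v\subseteq I}\zeta_v\kappa_v\le|I|$ for every interval $I$. We can now integrate (9) to obtain $\mathbb E_0\Lambda^2\le1+1/32$ and
$$\mathbb E_0\Lambda_w^2=\zeta_w^2e^{A_w+a_w}+\sum_{v\succ w:\ I_v\subseteq I_w}\zeta_v^2e^{A_v}(e^{a_v}-1)\le\frac{\zeta_w}{32}+\frac{\zeta_w}{32}.$$

Chebyshev's inequality gives $\mathbb P_0(\Lambda\ge1/2)\ge7/8$. Both $\Lambda$ and $\Lambda_w$ increase with $U$. Increasing functions are nonnegatively correlated under a product measure (Harris's inequality), so
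$$\mathbb E_0\big[\Lambda_w\mathbf 1[\Lambda\ge1/2]\big]\ge7\zeta_w/8.$$
From $\min(s,t)\ge st/(s+t)$ we get
$$\min(\Lambda_w,\Lambda-\Lambda_w)\ge\Lambda_w\mathbf 1[\Lambda\ge1/2]-2\Lambda_w^2.$$
The Bayes error at $w$ is therefore at least $7\zeta_w/8-\zeta_w/8=3\zeta_w/4$. By (8), every learner has average risk at least $3\Phi_d/2048\ge\Phi_d/700$. ∎

### A.3 The Typing Lower Bound

*Proof of part (c).* The fractional knapsack (2) has an optimum with at most one fractional coordinate. Its support $B$ satisfies $c(B)\le D+1$ and $\sum_{w\in B}p_wq_w\ge\Psi_D$.

Make each $w\in B$ with $c_w\ge1/4$ a block by itself. Group the other names of $B$ greedily into blocks of total coverage in $[1/4,1/2)$, leaving at most one lighter block. There are at most $4(D+1)+1\le9D$ blocks. Keep the $D$ blocks with the largest values of $\sum p_wq_w$, or all blocks if there are fewer.

Give each retained block an independent uniform type in $\{1,2\}$, and give all other names type $1$. The resulting class has DS dimension at most $D$ and detection dimension $0$.

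The whole block of a retained name $w$ is uncovered with probability at least $q_w/2$. On that event, any prediction at a token of $w$ is wrong with probability at least $1/2$. The average risk is thus at least $\Psi_D/36$. ∎

## B Proof of Corollary 1

**Upper bound.** By Theorem 1(a) and (4), it suffices to show that the DS dimension is at most $km$. We use the minimum-norm argument of Daniely and Shalev-Shwartz (2014).

Normalize $\beta_0=0$, so that $\beta\in\mathbb R^{km}$. Suppose there is a pseudo-cube on $J$ with $|J|>km$. For each of its vectors $u$, let $\beta^u$ be the minimum-norm solution of
$$\langle\beta_{u(x)}-\beta_i,\phi(x)\rangle\ge\mathbf 1[i<u(x)]\qquad(x\in J,\ 0\le i\le k).$$
This system is feasible by rescaling, and each of its solutions produces the labels $u$.

Choose $u$ with the largest $\|\beta^u\|$. By the optimality conditions and Carathéodory's theorem for cones, $\beta^u$ is also the unique minimum-norm solution of at most $km$ of its constraints. Some $x\in J$ appears in none of them. Let $u'$ be a neighbor of $u$ at $x$. Then $\beta^{u'}$ satisfies those constraints and has no larger norm. Hence $\beta^{u'}=\beta^u$, contradicting $u'\ne u$.

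**Lower bound.** Let $s=\lfloor m/3\rfloor-1\ge m/8$, and apply Section A.2 with $d=ks$. Index the unit intervals by $(j,r)\in[k]\times[s]$, and translate each to $[0,1)$. Divide $3s+3$ of the feature coordinates into $s+1$ slots of size three.

Suppose $w$ has interval $[\alpha,\alpha')$ in unit interval $(j,r)$. Give its tokens the features $(1,-\alpha-\alpha',\alpha\alpha')$ in slot $r$, the features $(1,j,j^2)$ in the last slot, and zeros elsewhere. Names outside $W'$ get the zero vector.

Set $\beta_0=0$. For $i\ge1$, let $\beta_i$ contain $(\theta_{i,r}^2,\theta_{i,r},1)$ in each slot $r\le s$ and $(-2i^2,4i,-2)$ in the last slot. The score of type $i$ at $w$ is
$$(\theta_{i,r}-\alpha)(\theta_{i,r}-\alpha')-2(i-j)^2.$$
So $w$ has label $0$ if $\theta_{j,r}\in[\alpha,\alpha']$, and label $j$ otherwise. On $W'$, this is the experiment of Section A.2, up to a null event and a known renaming of types. Its Bayes risk is at least $\Phi_{ks}/700$, which is at least $\Phi_{km}/5600$ by (4). ∎

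## C Proof of Corollary 2

**(i)** The formula for $\Psi_D$ is the greedy solution of (2). Put $a=\ln(1/q)$ and
$$G(x)=\begin{cases}qx,&x\le n_0,\\ d/c+(d/a)\ln(x/n_0),&x>n_0.\end{cases}$$
The function $G$ is concave because $c\le a$. The claimed expression for $\Phi_d$ equals $\sum_ip_i\big(G(i)-G(i-1)\big)$.

For $|P|=i$, the constraint in (3) reads
$$z(P)\le K_i:=d\max\{1,\ \ln(e+i/n_0)/a\}.$$
Since $\max(1,1/a)\asymp1/c$, we have $G(i)\lesssim K_i$ for $i\le n_0$ and $G(i)\asymp K_i$ for $i>n_0$.

Every feasible $z$ thus satisfies $z_1+\dots+z_i\le\min(qi,K_i)\lesssim G(i)$. Summation by parts gives the upper bound. Conversely, the increments $z_i=G(i)-G(i-1)$ are nonincreasing and at most $q$. They satisfy $z(P)\le G(|P|)\lesssim K_{|P|}$, so a constant multiple of $z$ is feasible.

**(ii)** Here $q_w\ge1/2$, $a_w\asymp c_w$ and $a_w<L_P$. Put $G(x)=d\ln(1+x/d)$. Every feasible $z$ satisfies
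$$\sum_{w\in P}c_wz_w\le\min\{c(P),dL_P\}\lesssim G(c(P)).$$
Let $z_i^*=(G(C_i)-G(C_{i-1}))/c_i$, with $C_0=0$. Summation by parts with the decreasing ratios $p_i/c_i$ gives $\Phi_d\lesssim\sum_ip_iz_i^*$.

By concavity, $z_i^*\le1$ and $\sum_{i\in P}c_iz_i^*\le G(c(P))\lesssim dL_P$. So a constant multiple of $z^*$ is feasible. Finally, $c_i\le d$ implies $z_i^*\asymp\min(1,d/C_i)$.

**(iii)** Names with $c_w=1$ contribute to neither objective. All other names have $p_w=c_w/M$, which gives $\Psi_D\le D/M$. Since $c_w\le\min(a_w,L_W)$, the constraint for $P=W$ gives $\Phi_d\le dL_W/M$. Finally, $\sum_wc_wq_w\le M$ implies $L_W\le\ln(e+M/d)$. ∎
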